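\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{$k$-Hyperarc Consistency over Divisible Residuated Lattices:
A Counterexample, and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We revisit Bova's theorem that $k$-hyperarc consistency can be enforced in polynomial time, preserving equivalence, on soft constraint satisfaction problems (soft CSPs) over any divisible residuated lattice (DRL). The theorem is false in that generality, so it has no proof at full strength.

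We prove two results in its place. $(i)$ Over every DRL, one sweep through the constraint tables preserves equivalence and enforces a weak form of $k$-hyperarc consistency, in which a join replaces a single supporting tuple. The sweep takes $O(ked^k)$ algebraic operations, for $e$ constraints and domains of size at most $d$. Over totally ordered DRLs, the weak form is the original property. $(ii)$ Over every DRL that is not totally ordered, some consistent two-variable problem has no equivalent $k$-hyperarc consistent problem for any $k\geq 2$, under the original convention of one constraint per scope. Hence the original statement holds exactly for the totally ordered DRLs.
\end{abstract}

\section{Introduction}

A soft constraint satisfaction problem (soft CSP) grades the assignments to a set of variables. Each constraint gives an assignment a value in an ordered \emph{valuation structure}, these values are combined, and one looks for assignments whose combined value is maximal. An \emph{enforcing} algorithm prepares this search. It rewrites the constraints until a \emph{local consistency} property holds, and it must return an \emph{equivalent} problem, in which every assignment keeps its combined value.

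Bova \cite{Bov08} proposed \emph{divisible residuated lattices} (DRLs) as valuation structures. They need not be idempotent or totally ordered. His main theorem concerns a queue-driven algorithm, $k$\textsc{-HyperarcConsistency}, and makes the following assertion for every DRL $\mathbf{A}$.\footnote{This is \cite[Theorem~4.1]{Bov08}, with the outcome $\bot$ read as in Lemma~4.2 of that paper. Our comments concern the arXiv text. We have not consulted the later conference version.}

\begin{quote}
$(*)$ On every soft CSP $\mathbf{P}$ over $\mathbf{A}$, the algorithm stops in polynomial time. Either it returns $\bot$ and $\mathbf{P}$ is inconsistent, or it returns a $k$-hyperarc consistent problem equivalent to $\mathbf{P}$.
\end{quote}

Our aim was a simpler proof of $(*)$ for all DRLs. We cannot give one, because \emph{$(*)$ fails already over the four-element Boolean algebra} (Example~\ref{ex:bool}). Line~16 of the algorithm selects a \emph{maximal} element of a set of values, and the proof of \cite[Lemma~4.2]{Bov08} uses it as an \emph{upper bound} of that set. This is legitimate in a total order, but not in a partial one. Nor can another algorithm meet the specification: once $\mathbf{A}$ has two incomparable elements, the required output may not exist (Proposition~\ref{prop:none}).

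One must therefore restrict the algebra or weaken the consistency property, and we handle both options with one short argument (Theorem~\ref{thm:sweep}). We use the join in place of a maximal element, and we update each row of each table once. A single identity shows that an update preserves equivalence and gives its row \emph{weak} support. A single chain of inequalities shows that later updates keep that support. There is no queue, no record of shrinking domains, and no termination argument. Over totally ordered DRLs, this enforces Bova's property unchanged, in $O(ked^k)$ operations where his bound is $O(e^2d^{k+1})$. A few more lines give $(*)$ for his own algorithm over these DRLs (Corollary~\ref{cor:bova}), and they are the only DRLs for which it is true (Theorem~\ref{thm:main}).

The ingredients of the positive result are known. For totally ordered fair valuation structures, Cooper and Schiex show that projection with compensation preserves equivalence, and that it establishes the order dual of our weak support condition \cite[Theorem~3.5, Definition~4.10, Lemma~4.11]{CS04}. Their arc consistency has a further condition, and their algorithm for it uses a queue. Their treatment of directional arc consistency contains a persistence argument similar to ours \cite[Section~5]{CS04}. Projection by joins belongs to the semiring framework \cite{BMR97}, and Bistarelli and Gadducci \cite{BG06} combined it with division by residuation in order to treat partial orders. Related conditions on marginals over commutative semirings are studied by Werner \cite{Wer08}. Thus we claim no novelty for the update rule. What we add is the one-sweep proof over all DRLs and the exact range of validity of $(*)$. We know of no earlier account of the failure of $(*)$.

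\subsubsection*{Outline}
Section~\ref{sect:csp} fixes the terminology on soft CSPs and the cost model. Section~\ref{sect:drl} derives the properties of DRLs that we use. Section~\ref{sect:sweep} contains the algorithm and the positive results. Section~\ref{sect:chains} contains the counterexamples and the characterization.

\section{Soft Constraint Satisfaction Problems}\label{sect:csp}

In this section, we recall the setting of \cite{Bov08}.

A \emph{(soft) CSP} $\mathbf{P}=(X,D,P,\mathbf{A})$ has variables $X=\{1,\dots,n\}$, nonempty finite domains $D=(D_i)_{i\in X}$, a finite multiset $P$ of constraints, and a valuation structure $\mathbf{A}$. For us, $\mathbf{A}$ is always a DRL (Definition~\ref{def:drl}), with universe $A$, combination $\odot$, least element $\bot$ and greatest element $\top$.

For $Y\subseteq X$, put $l(Y)=\prod_{i\in Y}D_i$. A \emph{constraint} with \emph{scope} $Y$ is a table $C_Y\colon l(Y)\to A$. If $i\in Y$, $a\in D_i$ and $t\in l(Y\setminus\{i\})$, then $t\cdot a\in l(Y)$ extends $t$ by giving $i$ the value $a$. We keep two conventions of \cite{Bov08}: each nonempty scope carries at most one constraint, and each variable $i$ carries a unary constraint, written $C_i$, which may be constantly $\top$.

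The \emph{value} of an assignment $s\in l(X)$ is
$$\val_{\mathbf{P}}(s)=\bigodot_{C_Y\in P}C_Y(s|_Y).$$
Two problems with the same $X$, $D$ and $\mathbf{A}$ are \emph{equivalent} if their value functions agree. A problem is \emph{inconsistent} if all assignments have value $\bot$, and \emph{consistent} otherwise.

We put $e=|P|$ and $d=\max_i|D_i|$, and we let $N$ be the total number of table entries, so that $n\leq e\leq N$. As in the count of \cite[Lemma~4.1]{Bov08}, a table access, a comparison, or an operation of $\mathbf{A}$ costs one \emph{step}, and time is measured in steps. Polynomial time in this sense gives polynomial bit complexity whenever the operations are polynomial-time computable and the computed values have polynomial size, for instance over a fixed finite $\mathbf{A}$.

\section{Divisible Residuated Lattices}\label{sect:drl}

In this section, we define DRLs and verify three standard properties.

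\begin{definition}[DRL]\label{def:drl}
A \emph{divisible residuated lattice} is a bounded lattice $(A,\vee,\wedge,\top,\bot)$ with binary operations $\odot$ and $\rightarrow$ such that $(A,\odot,\top)$ is a commutative monoid and, for all $x,y,z\in A$,
\begin{align*}
x\odot z\leq y \ &\Longleftrightarrow\ z\leq x\rightarrow y && \text{(residuation)},\\
x\odot(x\rightarrow y)\ &=\ x\wedge y && \text{(divisibility)}.
\end{align*}
It is a \emph{chain} if its order is total.
\end{definition}

\begin{fact}\label{fact:drl}
The following hold in every DRL.
\begin{enumerate}
\item[$(i)$] $x\odot(y\vee z)=(x\odot y)\vee(x\odot z)$. Hence $\odot$ is monotone, $x\odot y\leq x$, and $\bot\odot y=\bot$.
\item[$(ii)$] $y\leq x\rightarrow y$ and $x\rightarrow x=\top$.
\item[$(iii)$] If $y\leq x$, then $x\odot(x\rightarrow y)=y$.
\end{enumerate}
\end{fact}
\begin{proof}
$(i)$ By residuation, either side of the equation lies below an element $w$ exactly when both $y$ and $z$ lie below $x\rightarrow w$. So the two sides are equal. Monotonicity follows, and gives $x\odot y\leq x\odot\top=x$.
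$(ii)$ Apply residuation to $x\odot y\leq y$ and to $x\odot\top\leq x$.
$(iii)$ This is a case of divisibility.
\end{proof}

\section{Enforcing Weak $k$-Hyperarc Consistency in One Sweep}\label{sect:sweep}

In this section, we prove the corrected theorem, and we deduce the valid part of $(*)$.

Fix $k\geq 2$. A \emph{row} of $\mathbf{P}$ is a triple $(Y,i,a)$ with $C_Y\in P$, $2\leq|Y|\leq k$, $i\in Y$ and $a\in D_i$. Its \emph{head} is $u=C_i(a)$. Its \emph{entries} are the values $c_t=C_Y(t\cdot a)$, for $t\in l(Y\setminus\{i\})$.

\begin{definition}[$k$-Hyperarc Consistency]\label{def:cons}
A row is \emph{supported} if $u=u\odot c_t$ for some $t$. It is \emph{weakly supported} if
\begin{equation}\label{eq:weak}
u=\bigvee_t\,(u\odot c_t).
\end{equation}
A CSP is \emph{(weakly) $k$-hyperarc consistent} if all its rows are (weakly) supported.
\end{definition}

A row with head $\bot$ is always supported, so $k$-hyperarc consistency is exactly the property of \cite[Definition~4.1]{Bov08}. Support implies weak support, because $u\odot c_t\leq u$ for every $t$. \emph{Over a chain the two notions coincide}, because a finite nonempty join then equals one of its terms.

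The algorithm is the following. We call an execution of Lines~2--4 an \emph{update} of the row.

\begin{tabbing}
\textsc{Sweep}$_k(\mathbf{P})$\\
1 \quad \= \textbf{foreach} row $(Y,i,a)$, in any order, \textbf{do}\\
2 \> \quad \= $x\leftarrow\bigvee\{C_Y(t\cdot a)\mid t\in l(Y\setminus\{i\})\}$\\
3 \> \> $C_i(a)\leftarrow C_i(a)\odot x$\\
4 \> \> \textbf{foreach} $t\in l(Y\setminus\{i\})$ \textbf{do} $C_Y(t\cdot a)\leftarrow(x\rightarrow C_Y(t\cdot a))$\\
5 \> \textbf{if} some $C_i$ is constantly $\bot$ \textbf{then return} $\bot$\\
6 \> \textbf{return} the current problem
\end{tabbing}

\begin{lemma}[Complexity]\label{lemma:time}
\textsc{Sweep}$_k$ takes $O(kN)$ steps, and also $O(ked^k)$ steps.
\end{lemma}
\begin{proof}
An update takes time linear in the length of its row. Each table entry lies in at most $k$ rows, and the tables of arity at most $k$ have at most $\min(N,ed^k)$ entries in all.
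\end{proof}

Since no scope has more than $n$ variables, $k$ may be replaced by $\min(k,n)\leq e$ in these bounds. In particular, the time is polynomial even when $k$ is part of the input.

\begin{lemma}[Soundness]\label{lemma:sound}
Over every DRL, an update:
\begin{enumerate}
\item[$(i)$] preserves the value of every assignment;
\item[$(ii)$] makes its own row weakly supported;
\item[$(iii)$] leaves every weakly supported row weakly supported.
\end{enumerate}
\end{lemma}
\begin{proof}
The update computes $x=\bigvee_t c_t$, and replaces $u$ by $u'=u\odot x$ and each $c_t$ by $c'_t=x\rightarrow c_t$. Since $c_t\leq x$, Fact~\ref{fact:drl}$(iii)$ gives
\begin{equation}\label{eq:key}
u'\odot c'_t=u\odot c_t\qquad\text{for every }t.
\end{equation}

$(i)$ If an assignment extends $t\cdot a$, then $u$ and $c_t$ are the only factors of its value that are rewritten, and their product is unchanged by (\ref{eq:key}). If it does not give $i$ the value $a$, no factor is rewritten.

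$(ii)$ Take the join of (\ref{eq:key}) over $t$. By distributivity, $\bigvee_t(u'\odot c'_t)=u\odot x=u'$.

$(iii)$ Now let $u$ and $c_t$ be the head and entries of any row satisfying (\ref{eq:weak}). An update, of this or another row, replaces $u$ by $z\odot u$ for some $z$, possibly $\top$. By Fact~\ref{fact:drl}$(ii)$, it replaces each $c_t$ by some $c'_t\geq c_t$. By Fact~\ref{fact:drl}$(i)$,
$$z\odot u\;=\;\bigvee_t(z\odot u\odot c_t)\;\leq\;\bigvee_t(z\odot u\odot c'_t)\;\leq\;z\odot u,$$
so the row still satisfies (\ref{eq:weak}).
\end{proof}

\begin{theorem}\label{thm:sweep}
Let $\mathbf{P}$ be a CSP over a DRL $\mathbf{A}$. In $O(k\min(N,ed^k))$ steps, \textsc{Sweep}$_k$ returns either $\bot$, in which case $\mathbf{P}$ is inconsistent, or a weakly $k$-hyperarc consistent CSP equivalent to $\mathbf{P}$. If $\mathbf{A}$ is a chain, that CSP is $k$-hyperarc consistent.
\end{theorem}
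\begin{proof}
The time bound is Lemma~\ref{lemma:time}. Every row is updated, so by Lemma~\ref{lemma:sound} the problem reaching Line~5 is equivalent to $\mathbf{P}$ and all its rows are weakly supported. Over a chain, they are therefore supported. If some $C_i$ is constantly $\bot$, then every assignment has a factor $\bot$, and hence value $\bot$.
\end{proof}

We turn to Bova's algorithm, $k$\textsc{-HyperarcConsistency}, which in our terms works as follows. A queue initially holds all variables. While it is nonempty, a variable $i$ is removed, and two actions are performed for each $C_Y\in P$ with $i\in Y$ and $2\leq|Y|\leq k$.
\begin{enumerate}
\item[$(a)$] Each row $(Y,i,a)$ is visited. If its head is not $\bot$, a \emph{maximal entry} $x$ of the row is selected, and Lines~3--4 above are executed with this $x$.
\item[$(b)$] If $C_i$ is now constantly $\bot$, the algorithm returns $\bot$. Otherwise, if some head fell to $\bot$ during $(a)$, then $i$ is put back in the queue.
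\end{enumerate}
When the queue is empty, the current problem is returned.

\begin{corollary}\label{cor:bova}
Over every DRL, Bova's algorithm stops in $O(kd\min(N,ed^k))$ steps and returns $\bot$ or a $k$-hyperarc consistent CSP. Suppose that, in a given run, each selected entry is the greatest in its row. Then an output $\bot$ implies that the input is inconsistent, and any other output is equivalent to the input. In particular, $(*)$ holds over every chain.
\end{corollary}
\begin{proof}
Whichever $x$ is selected, heads never increase and entries never decrease, by Fact~\ref{fact:drl}$(i)$--$(ii)$. So a variable is put back at most $d$ times, and a row is visited at most $d+1$ times. One scan of a row finds a maximal entry, so the count in Lemma~\ref{lemma:time} gives the time bound.

Unless the output is $\bot$, every row is visited. At that visit, either its head is $\bot$ or, as Bova observes, the selected entry becomes $x\rightarrow x=\top$. Both conditions persist, and each makes the row supported.

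Finally, a greatest entry is the join of its row. Under the additional hypothesis, Lemma~\ref{lemma:sound}$(i)$ therefore keeps the current problem equivalent to the input throughout the run. An output $\bot$ is then correct, as in Theorem~\ref{thm:sweep}.
\end{proof}

\section{$k$-Hyperarc Consistency beyond Chains}\label{sect:chains}

In this section, we show that support and equivalence cannot always be achieved together unless $\mathbf{A}$ is a chain.

For $p,q\in A$, let $\mathbf{P}_{p,q}$ be the CSP with two variables, domains $D_1=D_2=\{0,1\}$, unary constraints constantly $\top$, and one further constraint,
$$C_{\{1,2\}}(a,b)=\begin{cases}p&\text{if }a=b,\\ q&\text{if }a\neq b.\end{cases}$$

\begin{example}\label{ex:bool}
Let $\mathbf{A}$ be the Boolean algebra $\{\bot,p,q,\top\}$ with $q=\neg p$. It is a DRL with $\odot=\wedge$ and $x\rightarrow y=\neg x\vee y$. Run Bova's algorithm on $\mathbf{P}_{p,q}$. The first row visited has entries $p$ and $q$, and by symmetry we may assume that $p$ is selected. The assignment corresponding to the other entry had value $q$, and now has value $p\odot(p\rightarrow q)=\bot$. No later step raises a value, since $x\odot(x\rightarrow c)\leq c$ for all $x$ and $c$. As $\mathbf{P}_{p,q}$ is consistent, every run violates $(*)$.

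The algorithm can also reject a consistent problem. Change $C_1$ to be constantly $q$. A run that starts with variable $1$ and selects $p$ in both rows returns $\bot$, although the assignment $(0,1)$ has value $q$.
\end{example}

The next proposition shows that the failure does not depend on the algorithm or on this particular algebra.

\begin{proposition}\label{prop:none}
Let $\mathbf{A}$ be a DRL that is not a chain. There are $p,q\in A$ such that $\mathbf{P}_{p,q}$ is consistent and, for every $k\geq2$, is equivalent to no $k$-hyperarc consistent CSP (with at most one constraint per nonempty scope).
\end{proposition}
\begin{proof}
Choose incomparable $y,z\in A$, and put
$$r=y\vee z,\qquad p=r\rightarrow y,\qquad q=r\rightarrow z,\qquad m=p\vee q.$$
By Fact~\ref{fact:drl}, $r\odot p=y$, $r\odot q=z$, and hence $r\odot m=r$. If $m\odot m\leq p$, then $z\leq r=r\odot m\odot m\leq r\odot p=y$, contrary to the choice of $y$ and $z$. The same reasoning applies to $q$, so
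\begin{equation}\label{eq:square}
m\odot m\not\leq p\qquad\text{and}\qquad m\odot m\not\leq q.
\end{equation}
Also $p\geq y>\bot$, so $\mathbf{P}_{p,q}$ is consistent.

Suppose that $\mathbf{P}'$ is $k$-hyperarc consistent and equivalent to $\mathbf{P}_{p,q}$. Write
$$\val_{\mathbf{P}'}(a,b)=w\odot u(a)\odot v(b)\odot c(a,b).$$
Here $w$ is the combination of the constraints with empty scope, $u$ and $v$ are the unary constraints, and $c$ is the binary constraint; a missing factor is read as $\top$.

Whichever value we fix for one variable, the two values of the other give assignments of value $p$ and $q$. A product lies below each of its factors, so
$$w\odot u(0)\geq m\qquad\text{and}\qquad v(b)\geq m\quad\text{for }b=0,1.$$
By $k$-hyperarc consistency, or trivially if $c$ is missing, some $b$ satisfies $u(0)\odot c(0,b)=u(0)$. For this $b$,
$$\val_{\mathbf{P}'}(0,b)=w\odot u(0)\odot v(b)\geq m\odot m.$$
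The left side is $p$ or $q$, which contradicts (\ref{eq:square}).
\end{proof}

The convention on scopes, under which \cite{Bov08} defines $k$-hyperarc consistency, is needed here. Without it, any $2\times2$ table could be split into its diagonal and off-diagonal parts, each padded with $\top$. Both parts would pass the test separately, although nothing has been moved to the unary constraints. This has no bearing on the failure of $(*)$, since Bova's algorithm never adds a constraint.

\begin{theorem}\label{thm:main}
Let $\mathbf{A}$ be a DRL and let $k\geq2$. Under the conventions of Section~\ref{sect:csp}, the following are equivalent:
\begin{enumerate}
\item[$(i)$] $\mathbf{A}$ is a chain;
\item[$(ii)$] Bova's algorithm satisfies $(*)$ over $\mathbf{A}$;
\item[$(iii)$] every consistent CSP over $\mathbf{A}$ is equivalent to a $k$-hyperarc consistent CSP.
\end{enumerate}
\end{theorem}
\begin{proof}
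By Corollary~\ref{cor:bova}, $(i)$ implies $(ii)$. Given $(ii)$, the output of the algorithm witnesses $(iii)$. By Proposition~\ref{prop:none}, $(iii)$ implies $(i)$.
\end{proof}

\end{document}
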